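# Identification and Estimation of Local Average Treatment Effects in General Selection Models

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

When the effect of a treatment differs across individuals, an exogenous instrument is in general not enough to identify an average of that effect. Imbens and Angrist (1994) showed that one restriction on selection, monotonicity, closes the gap. For each pair of instrument values it identifies the local average treatment effect (LATE), the average effect among those who switch treatment between the two values. Monotonicity is often doubtful when the instrument takes many values, and later work has looked for substitutes. One can restrict outcomes (de Chaisemartin (2017)), or aim at particular aggregates of effects (Mogstad, Torgovitsky, and Walters (2021), Frandsen, Lefgren, and Leslie (2023), Sigstad (2024)), or adopt another specific model of selection (Gautier and Hoderlein (2011), Lee and Salanié (2018)).

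The results closest to ours are general criteria for identification. Heckman and Pinto (2018) give rank conditions for a fixed list of response types. For a fixed list and a finite instrument, Goff (2024) shows that the average effect in a group of types is identified exactly when, for each treatment, the indicator of the group is a linear combination of the potential indicators of that treatment. Navjeevan, Pinto, and Santos (2023) give a necessary and sufficient condition for convex, dominated sets of latent distributions, which may depend on the data. Monotonicity itself, however, is not a convex restriction. It permits every response type, and only forbids certain types to occur together. It enters these frameworks after the propensity score has been used to select a list of types. They do not say whether such a selection must be possible, or which other restrictions on the coexistence of types would work.

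This paper answers these questions for a binary treatment and unrestricted outcomes, when the LATEs for all pairs of instrument values are to be identified. Theorem 1 allows any instrument and any restriction on the distribution of response types. It gives a necessary and sufficient condition for identifying all LATEs together with the shares of the population to which they refer, and it contains the theorem of Imbens and Angrist. Theorem 2 shows that, for a finite instrument, the same condition is necessary for the LATEs alone in two cases: at generic propensity scores, and in hereditary models with a convex set of propensity scores. A hereditary model is one that survives reweighting the types present and adding always-takers and never-takers. In the second case the identifying models are exactly the triangulations of that convex set whose vertices are response types and whose maximal simplices all contain the always-takers and never-takers.

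Theorem 3 describes the hereditary models that, like monotonicity, identify all LATEs and leave the propensity score unrestricted. With $K\le 3$ instrument values, monotonicity is the only one. With $K\ge4$ there are at least $2^{2^{K-4}}$, and some allow defiers for every pair among $K-2$ of the values. For every finite $K$, monotonicity is the only one that both ignores the labels of the instrument and can be checked two individuals at a time.

## 2. Identification of Treatment Effects

The instrument $Z$ takes values in a set $\mathcal Z$ with at least two elements. An individual has potential treatments $D(z)\in\{0,1\}$ and potential outcomes $Y(0)$ and $Y(1)$. We observe $Z$, $D=D(Z)$, and $Y=Y(D)$. The following condition is maintained throughout.

**Condition 1** (Exogenous Instrument): *$Y(0)$ and $Y(1)$ are integrable, and for each $z$ the vector $(Y(0),Y(1),D(z))$ is independent of $Z$.*

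The *data* are then the distributions of $(Y(D(z)),D(z))$ for $z\in\mathcal Z$. If $Z$ is not discrete, we follow Imbens and Angrist in treating these conditional distributions as known at every point of the support. The propensity score is $P(z)=E[D(z)]$.

An individual's *type* is $T=(D(z))_{z\in\mathcal Z}$, an element of $\{0,1\}^{\mathcal Z}$ with the product $\sigma$-field. Never-takers have type $\mathbf 0$ and always-takers have type $\mathbf 1$. A *population* is a distribution $\pi$ of $T$, so its mean is $P$. A *selection model* $\mathcal M$ is any nonempty set of populations. We write $\mathcal M(P)$ for its members with mean $P$, and call the set of $P$ for which $\mathcal M(P)$ is nonempty the *range* of the model. Monotonicity is the model in which, for each $z$ and $w$, either $D(z)\ge D(w)$ almost surely or $D(z)\le D(w)$ almost surely.

A *structure* is any distribution of $(Y(0),Y(1),T)$ with integrable outcomes whose population is in $\mathcal M$. A parameter is *identified at $P$* if any two structures with propensity score $P$ and the same data give it the same value. It is *identified* if this holds at every $P$ in the range. The parameters of interest are the shares of switchers and the LATEs,

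$$s_{z,w}=\Pr(D(z)\ne D(w)),\qquad \alpha_{z,w}=E[Y(1)-Y(0)\mid D(z)\ne D(w)].$$

When $s_{z,w}=0$ we give $\alpha_{z,w}$ the value "undefined." Identifying a LATE thus includes learning whether anyone switches. This is automatic when $P(z)\ne P(w)$. It is also automatic under monotonicity, where $s_{z,w}=|P(z)-P(w)|$.

**Condition 2** (Uniqueness and Completeness at $P$): *(i) $\mathcal M(P)$ contains exactly one population $\pi$. (ii) For $d=0,1$ and every bounded measurable $f$, if $E_\pi[f(T)1\{D(z)=d\}]=0$ for all $z$, then $f(T)1\{D(z)=d\}=0$ almost surely for each $z$.*

For a given $d$, write $\chi_z(g)=1\{g(z)=d\}$, where $g$ is a type. The events

$$\{\chi_{z_1}=\dots=\chi_{z_k}=1\},\qquad k\ge0, \tag{1}$$

include the whole space, are closed under intersection, and generate the $\sigma$-field. They therefore determine a finite signed measure. Under monotonicity, a finite product of the $\chi_z$ is almost surely equal to the factor with the smallest mean. Hence $P$ determines $\pi$ on the events (1), and the measure $f\chi_z\pi$ in part (ii) vanishes on them. So monotonicity satisfies Condition 2 at every $P$ in its range.

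The sufficiency of Condition 2 rests on a familiar completeness argument, of the kind used in the papers cited above. Its necessity comes from the following observation. Call a finite signed measure $\mu$ on types *invisible* if $\int\chi_z\,d\mu=0$ for all $z$.

**Lemma 1:** *Fix $d$, and let $\mathcal L$ be a family of finite signed measures that is closed under multiplication by each $\chi_z$. Suppose that every invisible $\mu\in\mathcal L$ satisfies $\int|g(z)-g(w)|\,d\mu=0$ for all $z,w$. Then every invisible $\mu\in\mathcal L$ satisfies $\chi_z\mu=0$ for all $z$.*

**Proof:** Since $|g(z)-g(w)|=\chi_z+\chi_w-2\chi_z\chi_w$, the measure $\chi_z\mu$ is again an invisible member of $\mathcal L$. By induction, $\chi_z\mu$ vanishes on every event (1). *Q.E.D.*

**Theorem 1:** *Let the instrument and the selection model be arbitrary, and let $P$ be in the range. The following are equivalent.*

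*(a) All LATEs and all shares of switchers are identified at $P$.*

*(b) Condition 2 holds at $P$.*

*(c) The population is identified at $P$, and so is the distribution of $(Y(d),T)$ on the event $\{D(z)=d\}$, for every $d$ and $z$.*

**Proof:** Assume (b), and take two structures with propensity score $P$ and the same data. They have the same population. For a Borel set $B$, let $f(T)$ be the difference between their values of $\Pr(Y(d)\in B\mid T)$. Equality of the data gives $E[f(T)1\{D(z)=d\}]=0$ for all $z$, and Condition 2(ii) yields (c).

Statement (c) implies (a) because, for either $d$, the switchers are the disjoint union of $\{D(z)=d,\ D(w)\ne d\}$ and $\{D(w)=d,\ D(z)\ne d\}$.

Now assume (a). Fix $d$ and $\pi,\pi'\in\mathcal M(P)$. Let $\mathcal L$ consist of the measures $\mu=f\pi-f'\pi'$ with $f$ and $f'$ bounded, and let such a $\mu$ be invisible. For small $\eta>0$, form a structure with population $\pi$ in which

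$$Y(1-d)=0,\qquad Y(d)\in\{0,1\},\qquad E[Y(d)\mid T]=\tfrac12+\eta f(T). \tag{2}$$

Form a second structure in the same way from $\pi'$ and $f'$. The two have the same data, because they have the same $P$ and $\mu$ is invisible. If $s_{z,w}>0$, the first has

$$(2d-1)\,\alpha_{z,w}=\frac12+\frac{\eta}{s_{z,w}}\int|g(z)-g(w)|\,f\,d\pi, \tag{3}$$

and likewise for the second. Their shares and LATEs agree, so $\int|g(z)-g(w)|\,d\mu=0$. This is also true when the common share is zero. By Lemma 1, $\chi_z\mu=0$ for all $z$.

Taking $\pi'=\pi$ and $f'=0$ gives Condition 2(ii). Taking $f=f'=1$ shows that $\pi$ and $\pi'$ agree on the events (1), which gives Condition 2(i). *Q.E.D.*

A LATE is a ratio, and a ratio can be identified when its denominator is not. Example 3 below shows that this can happen for all LATEs at once. We now give two settings in which it cannot.

From here on $\mathcal Z$ has $K<\infty$ elements, each of positive probability. Types are vertices of the cube $[0,1]^K$, and $P$ is a point of the cube. Condition 2(ii) says that the types $g\ne\mathbf 0$ in the support are linearly independent, and that so are the vectors $\mathbf 1-g$ for the types $g\neq\mathbf 1$ in the support. If the support contains $\mathbf 0$ and $\mathbf 1$, each requirement is equivalent to affine independence of the support.

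Call $P$ *generic* if it is not in the affine hull of $K$ or fewer types. This excludes finitely many hyperplanes, among them those on which $P(z)=P(w)$. At a generic $P$, identification of all LATEs is therefore exactly the conclusion of Theorem 1 of Imbens and Angrist.

**Condition 3** (Heredity): *If $\pi\in\mathcal M$, then $\mathcal M$ contains every population supported on a subset of $\operatorname{supp}\pi\cup\{\mathbf 0,\mathbf 1\}$.*

A hereditary model is described by its *admissible sets*, the supports of its members. Monotonicity is hereditary and its range is the cube. A fixed list of types that includes $\mathbf 0$ and $\mathbf 1$ also defines a hereditary model with a convex range.

**Theorem 2:** *Let $\mathcal Z$ be finite.*

*(a) Let $\mathcal M$ be any model and $P$ a generic point of its range. All LATEs are identified at $P$ if and only if $\mathcal M(P)$ consists of one population, and that population has exactly $K+1$ types, including $\mathbf 0$ and $\mathbf 1$.*

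*(b) Let $\mathcal M$ be hereditary with a convex range. All LATEs are identified if and only if distinct members of $\mathcal M$ have distinct propensity scores.*

*In either case, identification of the LATEs implies Condition 2 at the propensity scores concerned.*

**Proof:** In the Appendix.

The uniqueness in part (b) says that the convex hulls of the admissible sets are simplices, any two of which intersect in a common face or not at all. In other words, they *triangulate* the range. Every maximal simplex, or *cell*, has $\mathbf 0$ and $\mathbf 1$ among its vertices. Conversely, every such triangulation whose vertices are types defines a hereditary model that identifies all LATEs. Monotonicity is the triangulation of the cube by the $K!$ orderings of the coordinates (Freudenthal (1942)).

Call a model *universal* if it is hereditary, has the whole cube as its range, and identifies all LATEs. By Theorem 2(b), no hereditary model that strictly contains a universal model identifies all LATEs. Other universal models are therefore alternatives to monotonicity, neither weaker nor stronger than it.

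A model is *anonymous* if it is invariant under permutations of $\mathcal Z$. A hereditary model is *pairwise* if a set of two or more types is admissible whenever each pair in it is admissible.

**Theorem 3:** *Let $\mathcal Z$ have $K<\infty$ elements.*

*(a) A population belongs to some universal model if and only if $\operatorname{supp}\pi\cup\{\mathbf 0,\mathbf 1\}$ is affinely independent and there are values $z^-$ and $z^+$ such that, almost surely,*

$$D(z^-)\le D(z)\le D(z^+)\quad\text{for all } z. \tag{4}$$

*(b) The number of universal models is one for $K\le3$, is $4096$ for $K=4$, and is at least $2^{2^{K-4}}$ for every $K\geq4$.*

*(c) Monotonicity is the only universal model that is both anonymous and pairwise.*

**Proof:** In the Appendix.

Sigstad (2024) obtains the two inequalities in (4) as conditions for the validity of particular estimands. Here they are necessary in every universal model, whatever estimand is used. Between the extremes no ordering is required. With $e_v$ denoting a unit vector, the types $e_{z^+}+e_v$, for $v\ne z^-,z^+$, satisfy part (a). They include both compliers and defiers for every pair of intermediate values.

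## 3. Estimation by Instrumental Variables

Let $\mathcal M$ be a hereditary model with a convex range that identifies all LATEs, and fix $z$ and $w$. The nonzero vertices of a cell $\sigma$ are linearly independent. We can therefore choose $a^\sigma\in\mathbb R^K$ with

$$a^\sigma\cdot g=|g(z)-g(w)|\quad\text{for every vertex } g \text{ of } \sigma .$$

In particular $a^\sigma\cdot\mathbf 1=0$. These weights depend on the model and the cell but not otherwise on the data. Under monotonicity they are $\pm(e_z-e_w)$.

Write $m(v)=E[Y\mid Z=v]$ and $q(v)=\Pr(Z=v)$. Let $\hat m$ and $\hat P$ be the sample means of $Y$ and $D$ by instrument value. Let $\hat\sigma$ be a cell nearest to $\hat P$, with ties broken by a fixed rule, and set

$$\hat\alpha_{z,w}=\frac{a^{\hat\sigma}\cdot\hat m}{a^{\hat\sigma}\cdot\hat P}.$$

**Theorem 4:** *In such a model, suppose that $s_{z,w}>0$. For every cell $\sigma$ containing $P$,*

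$$\alpha_{z,w}=\frac{a^\sigma\cdot m}{a^\sigma\cdot P}=\frac{\operatorname{Cov}\big(Y,\ a^\sigma(Z)/q(Z)\big)}{\operatorname{Cov}\big(D,\ a^\sigma(Z)/q(Z)\big)}. \tag{5}$$

*If $E[Y^2]<\infty$, then in a random sample of size $N$ we have $\hat\alpha_{z,w}-\alpha_{z,w}=O_p(N^{-1/2})$. If in addition $P$ lies in only one cell $\sigma$, then $\sqrt N(\hat\alpha_{z,w}-\alpha_{z,w})$ is asymptotically normal with mean zero and variance*

$$\frac1{s_{z,w}^2}\sum_v\frac{a^\sigma(v)^2}{q(v)}\operatorname{Var}(Y-\alpha_{z,w}D\mid Z=v).$$

**Proof:** In the Appendix.

The first stage thus has two roles. It selects the cell, as it selects the ordering under monotonicity, and it supplies the denominator.

## 4. Examples

The first two examples are identifying models that are not fixed lists of types and do not impose monotonicity. The third shows that the qualifications in Theorem 2 are needed.

**Example 1** (Rationing by Rotation): Individuals are randomized among no offer $z^-$, an unconditional offer $z^+$, and rationing schedules $1,\dots,n$. Assume (4), and call an individual responsive if $D(z^-)<D(z^+)$. The schedules share places evenly: over any run of consecutive schedules, the numbers of schedules under which two responsive individuals are treated differ by at most one. This model is hereditary.

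The shares of always-takers and never-takers are $P(z^-)$ and $1-P(z^+)$. Among responsive individuals, let $p_k$ be the mean of $D(k)$, which is determined by $P$, and let $S_k=D(1)+\dots+D(k)$, with $S_0=0$. The difference between two individuals' sequences $(S_k)$ starts at zero and varies by at most one, so it never changes sign. Each $S_k$ therefore takes at most two adjacent values, and the $S_k$ are comonotone. It follows that $(S_k)$ is distributed as

$$\big(\lfloor p_1+\dots+p_k+V\rfloor\big)_k,\qquad V \text{ uniform on } [0,1).$$

Conversely, this formula satisfies the restriction for all $p_k\in[0,1]$. It is the systematic sampling rule of Madow (1949), and it corresponds to the triangulation of Stanley (1977). The range is the convex set on which $P(z^-)\le P(k)\le P(z^+)$, and Theorem 2(b) shows that all LATEs are identified.

For instance, if the $p_k$ are positive and sum to at most one, every pair of schedules has both compliers and defiers, and

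$$\alpha_{k,l}=\frac{m(k)+m(l)-2m(z^-)}{P(k)+P(l)-2P(z^-)}.$$

This holds even when $P(k)=P(l)$, where the Wald ratio is not defined.

**Example 2** (Screening by Four Officials): Imbens and Angrist caution that officials who weigh several criteria are unlikely to satisfy monotonicity. Suppose there are four officials, and that (4) holds for two whose identities are not known in advance. Suppose the other two disagree as much as their admission rates allow. That is, among applicants with $D(z^-)<D(z^+)$, either nobody is admitted by both or nobody is rejected by both.

This is one of the 4096 models in the proof of Theorem 3(b), namely the one that uses the nonmonotone diagonal in every square. Number the officials so that $P(1)\ge P(2)\ge P(3)\ge P(4)$. Whenever someone switches between officials 2 and 3,

$$\alpha_{2,3}=\begin{cases}\dfrac{m(2)+m(3)-2m(4)}{P(2)+P(3)-2P(4)}&\text{if } P(2)+P(3)\le P(1)+P(4),\\[3mm] \dfrac{2m(1)-m(2)-m(3)}{2P(1)-P(2)-P(3)}&\text{otherwise.}\end{cases}$$

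The model is anonymous, so the pairwise requirement cannot be dropped from Theorem 3(c).

Anonymity cannot be dropped either. Start from monotonicity and change the diagonal of one square only, admitting the pair $\{1100,1010\}$ in place of $\{1000,1110\}$. A set of nonconstant types whose pairs are all admissible is then either a chain not containing both $1000$ and $1110$, or the new pair together with at most one of those two types. All these sets are admissible, so this universal model is pairwise.

**Example 3** (Effects without Shares): Let $K=6$. Using the unit vectors of $\mathbb R^3$, with indices modulo 3, put

$$g_i=(e_i,\ \mathbf 1-e_i),\qquad g_i'=(e_i,\ \mathbf 1-e_{i+1}),\qquad i=1,2,3 .$$

Let $\mathcal M$ contain all populations on $G=\{\mathbf 0,\mathbf 1,g_1,g_2,g_3\}$ and all populations on the corresponding set $G'$. This model is hereditary, and both sets are affinely independent. Their spans intersect in the vectors that are constant on each block of three coordinates. That space is spanned by $\mathbf 1$ and $\sum_i g_i=\sum_i g_i'$.

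Two distinct populations therefore have the same $P$ only if one puts a common weight $t>0$ on each $g_i$ and the other puts the same weight on each $g_i'$. Both then have switchers for every pair of instrument values. If two structures with these populations have the same data, the vector $(E[Y1\{D=d\}\mid Z=z])_z$ lies in both spans. This forces the mean of $Y(d)$ to be the same for all six types, for $d=0,1$, so all LATEs agree. Structures with the same population and the same data have the same LATEs by Theorem 1, applied to $G$ or $G'$ alone.

Thus $\mathcal M$ identifies all LATEs. Yet $s_{1,4}$ is $3t$ in one population and $t$ in the other. The shares cannot be omitted from Theorem 1, nor genericity from Theorem 2(a), nor convexity from Theorem 2(b).

## Appendix

Throughout the Appendix, $\mathcal Z$ is finite. Theorem 2 needs two lemmas. The first shows that identification of the LATEs fixes their numerators up to positive factors. The second shows that, for supports with the same span, these factors equal one.

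**Lemma 2:** *Suppose all LATEs are identified at $P$, and let $\pi,\pi'\in\mathcal M(P)$. There are constants $c_{zw}=c_{wz}>0$ with the following property. If $d\in\{0,1\}$, and $\lambda$ and $\lambda'$ are signed measures on the supports of $\pi$ and $\pi'$ with $\lambda-\lambda'$ invisible, then*

$$\sum_g\lambda'_g|g(z)-g(w)|=c_{zw}\sum_g\lambda_g|g(z)-g(w)|. \tag{6}$$

*Moreover, $\pi$ satisfies Condition 2(ii).*

**Proof:** Structures with propensity score $P$ and identically zero outcomes have the same data. So for each pair $z,w$, the shares under $\pi$ and $\pi'$ are both zero or both positive. In the first case both sums in (6) vanish, and we set $c_{zw}=1$. In the second, use (2) with $f=d\lambda/d\pi$ and $f'=d\lambda'/d\pi'$. Then (3) gives (6) with $c_{zw}=s_{z,w}(\pi')/s_{z,w}(\pi)$.

For the last assertion, take $\pi'=\pi$ and $\lambda'=0$, and apply Lemma 1 to the signed measures on the support of $\pi$. *Q.E.D.*

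Let $G$ be an affinely independent set of types containing $\mathbf 0$ and $\mathbf 1$. Then $G\setminus\{\mathbf 0\}$ is a basis of its span. Let $\ell^G_{zw}$ be the linear functional on that span with $\ell^G_{zw}(g)=|g(z)-g(w)|$ for $g\in G$.

**Lemma 3:** *Let $G$ and $G'$ be two such sets with the same span $U$. If $\ell^{G'}_{zw}=c_{zw}\ell^G_{zw}$ for all $z\ne w$, where $c_{zw}=c_{wz}>0$, then $G=G'$.*

**Proof:** If two coordinates agree throughout $U$, we may delete one of them. So assume that no two do. Write $\ell$ for $\ell^G$, and $1_Ax$ for the vector $x$ with its coordinates outside $A$ set to zero.

*Step 1.* Let $U_z=\{x\in U:x(z)=0\}$, and define $R_zx=(\ell_{zw}(x))_w$ for $x\in U$. For $g\in G$, the vector $R_zg$ is $g$ if $g(z)=0$ and is $\mathbf 1-g$ if $g(z)=1$. Hence $R_z$ maps $U$ into $U_z$, and $R_z^2x=x-x(z)\mathbf 1$. In particular $R_z$ is an involution of $U_z$.

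The corresponding involution for $G'$ is $C_zR_z$, where $C_z$ multiplies each coordinate $w\ne z$ by $c_{zw}$. Therefore $C_z$ preserves $U_z$, and $C_zR_zC_z=R_z$ on $U_z$. Put $A_z(\gamma)=\{w\ne z:c_{zw}=\gamma\}$. We obtain two facts.

(A) If $x\in U_z$ and $A=A_z(\gamma)$, then $1_Ax\in U_z$. This is because multiplication by $1_A$ is a polynomial in $C_z$ on $U_z$.

(B) If $x\in U_z$ vanishes outside $A_z(\gamma)$ and $\ell_{zv}(x)\ne0$, then $\gamma c_{zv}=1$. This is coordinate $v$ of the equation $C_zR_zC_zx=R_zx$.

*Step 2.* Call $u$ and $v$ *twins* if $c_{zu}=c_{zv}$ for all $z\notin\{u,v\}$. This is an equivalence relation. Indeed, if $u,v,w$ are distinct and $v$ is a twin of both $u$ and $w$, the only case of transitivity that is not immediate is $z=v$, and there $c_{vu}=c_{wu}=c_{wv}$. We claim that

$$1_Wx\in U\quad\text{for every } x\in U\text{ and every class } W \text{ of twins.} \tag{7}$$

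A *circuit* is a minimal support of a nonzero vector in $U^\perp$. Since $\mathbf 1\in U$ and no two coordinates agree on $U$, a circuit has at least three elements. Let $b\in U^\perp$ have a circuit $\Gamma$ as its support, and let $A=A_z(\gamma)$ meet $\Gamma$. Applying (A) to $x-x(z)\mathbf 1$, for each $x\in U$, shows that

$$b^A=1_Ab-\Big(\sum_{w\in A}b(w)\Big)e_z$$

belongs to $U^\perp$. It is nonzero, and its support lies in $(A\cap\Gamma)\cup\{z\}$.

If $z\in\Gamma$, minimality gives $A\supseteq\Gamma\setminus\{z\}$. Pairs in $\Gamma$ that share an element thus have the same value of $c$. So $c$ has a single value $c_\Gamma$ on all pairs in $\Gamma$.

Now let $z\notin\Gamma$, and suppose that $c_{zw}$ is not constant over $w\in\Gamma$. For each value $\gamma$ that it takes, $A\cap\Gamma$ is a proper subset of $\Gamma$. The support of $b^A$ contains a circuit $\Gamma'$, which must then consist of $z$ and at least two elements of $A\cap\Gamma$. Hence $\gamma=c_{\Gamma'}=c_\Gamma$. This holds for every such $\gamma$, a contradiction.

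It follows that each circuit lies within one class of twins. Vectors supported on circuits span $U^\perp$. So multiplication by $1_W$ preserves $U^\perp$, and therefore preserves $U$. This proves (7).

*Step 3.* Suppose $c_{zw}=\gamma\ne1$. Choose $x\in U_z$ with $x(w)\ne0$. By (7) we may assume that $x$ vanishes outside the class of $w$. Since

$$0\neq x(w)=\ell_{zw}(R_zx)=\sum_W\ell_{zw}(1_WR_zx),$$

there is a class $W$ for which $y=1_WR_zx$ satisfies $\ell_{zw}(y)\ne0$. Choose $v\in W$ with $y(v)=\ell_{zv}(x)\ne0$. Then $v\ne z$. We apply (B) three times.

First, $x$ vanishes outside $A_z(\gamma)$, so $c_{zv}=1/\gamma$. Thus $v$ and $w$ are in different classes, and $x(v)=y(w)=0$.

Second, $x\in U_v$ vanishes outside $A_v(c_{vw})$, and $\ell_{vz}(x)\ne0$. So $c_{vw}c_{vz}=1$, which gives $c_{vw}=\gamma$.

Third, $y\in U_w$ vanishes outside $A_w(c_{wv})$, and $\ell_{wz}(y)\ne0$. So $c_{wv}c_{wz}=1$, which gives $\gamma^2=1$.

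Since $\gamma>0$, this is a contradiction. Hence $\ell^{G'}_{zw}=\ell^G_{zw}$ for all $z,w$.

*Step 4.* Take $d=1$. An invisible measure $\mu$ on $(G\cup G')\setminus\{\mathbf 0\}$ can be written as $\lambda-\lambda'$, with $\lambda$ on $G$, $\lambda'$ on $G'$, and $\sum\lambda_gg=\sum\lambda'_gg=x$. Then

$$\int|g(z)-g(w)|\,d\mu=\ell^G_{zw}(x)-\ell^{G'}_{zw}(x)=0.$$

By Lemma 1, every such $\mu$ is zero. So $(G\cup G')\setminus\{\mathbf 0\}$ is linearly independent. Both $G\setminus\{\mathbf 0\}$ and $G'\setminus\{\mathbf 0\}$ are bases of $U$, and hence $G=G'$. *Q.E.D.*

**Proof of Theorem 2:** *Part (a).* Because $P$ is generic, the support of any $\pi\in\mathcal M(P)$ affinely spans $\mathbb R^K$. If it has exactly $K+1$ elements, it is affinely independent. The stated condition therefore implies Condition 2, and Theorem 1 applies.

Conversely, suppose all LATEs are identified at $P$. By Lemma 2, each support has at most $K$ types other than $\mathbf 0$, and at most $K$ types other than $\mathbf 1$. It has at least $K+1$ types. So it has exactly $K+1$, including $\mathbf 0$ and $\mathbf 1$. By (6) with $d=1$, any two of these supports satisfy the hypothesis of Lemma 3 with $U=\mathbb R^K$. The supports are therefore equal, and by affine independence so are the populations.

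*Part (b).* Suppose distinct members of $\mathcal M$ have distinct means. Then every admissible set is affinely independent, since otherwise it would carry two populations with the same mean. This applies to $\operatorname{supp}\pi\cup\{\mathbf 0,\mathbf 1\}$ for each $\pi\in\mathcal M$. So Condition 2 holds throughout the range, and Theorem 1 applies.

Conversely, suppose all LATEs are identified. By Theorem 1 it suffices to show that the shares are identified. Lemma 2 and heredity imply that every admissible set is affinely independent. Lemmas 2 and 3 give the following fact.

(C) If two admissible sets contain $\mathbf 0$ and $\mathbf 1$, have the same span, and have convex hulls whose relative interiors meet, then they are equal.

Let the range have dimension $r$, and work in its span. Call the convex hull of an admissible set a cell if it has dimension $r$. By heredity and affine independence, every cell has $\mathbf 0$ and $\mathbf 1$ as vertices. The range is convex and is a finite union of simplices, so the cells cover it. By (C), their interiors are disjoint.

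Suppose two cells intersect in a set of dimension $r-1$. A hyperplane separating them meets each in a facet. It contains $\mathbf 0$ and $\mathbf 1$, because both cells do. The two facets have the same span and their relative interiors meet, so by (C) they are equal.

A standard argument for tilings now shows that a point $x$ has the same barycentric coordinates in any two cells $\sigma,\sigma'$ that contain it. Take an open ball about $x$ that meets no face of a cell except those containing $x$. Within the ball, join an interior point of $\sigma$ to an interior point of $\sigma'$ by a segment. Choose the endpoints so that the segment avoids every intersection of two cells that has dimension at most $r-2$. By convexity the segment is covered by cells. It therefore yields a chain of cells from $\sigma$ to $\sigma'$ in which consecutive cells share a facet that meets the ball. Each such facet contains $x$, so the coordinates of $x$ agree along the chain.

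These coordinates define a population $\pi_x\in\mathcal M(x)$. It is affine in $x$ on each cell, and hence continuous on the range. Fix $z,w$ and put $\bar s(x)=s_{z,w}(\pi_x)$.

It remains to treat admissible sets that might not be faces of cells. Let $G$ be any admissible set containing $\mathbf 0$ and $\mathbf 1$, and let $\tau$ be its convex hull. The sets $\sigma\cap\tau$ that have the same dimension as $\tau$ cover $\tau$. For one such set, take $x$ in its relative interior. The population on $G$ with mean $x$ has support $G$. Also, the smallest face of $\sigma$ containing $x$ contains all of $\sigma\cap\tau$. So for $y\in\sigma\cap\tau$, the support of $\pi_y$ is contained in that of $\pi_x$.

Apply Lemma 2 to the two populations with mean $x$, taking $\lambda$ to be the population on $G$ with mean $y$ and $\lambda'=\pi_y$. This gives a constant $c^\sigma>0$ such that

$$\bar s(y)=c^\sigma\ell^G_{zw}(y)\quad\text{for all } y\in\sigma\cap\tau .$$

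If $g(z)=g(w)$ throughout $G$, both $\bar s$ and $\ell^G_{zw}$ vanish on $\tau$. Otherwise $\bar s/\ell^G_{zw}$ is continuous on the relative interior of $\tau$ and takes finitely many values there. It is therefore a constant $c$, and by continuity $\bar s=c\,\ell^G_{zw}$ on $\tau$. Take $g\in G$ with $g(z)\ne g(w)$. Since $g$ is a vertex of the cube, $\pi_g$ is the point mass at $g$, and hence $c=1$.

Every population on $G$ with mean $y$ thus has share $\bar s(y)$. Every member of $\mathcal M$ is supported on some such $G$, so the shares are identified. *Q.E.D.*

**Proof of Theorem 3:** Let $\delta_g$ denote the point mass at $g$. For $z\neq w$, let $F_{zw}$ be the face of the cube on which $x(z)=1$ and $x(w)=0$. A nonconstant $P$, with minimum $p^-$ and maximum $p^+$, can be written as $p^-\mathbf 1+(p^+-p^-)x$, where $x$ lies in one of these faces. If $\nu_x$ is a population with mean $x$, it is supported on that face, and

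$$p^-\delta_{\mathbf 1}+(1-p^+)\delta_{\mathbf 0}+(p^+-p^-)\nu_x \tag{8}$$

is a population with mean $P$. For constant $P$ the last term is omitted.

*Part (a).* A universal model contains some $\nu_x$, and by heredity it contains (8). By Theorem 2(b), this is its only population with mean $P$. Hence (4) holds. Affine independence was shown in the proof of Theorem 2.

For the converse we use the standard construction of regular triangulations (De Loera, Rambau, and Santos (2010)). Assign to the types real costs $h(g)$ that are linearly independent over the rationals. Such assignments are dense. Let $\nu_x$ minimize expected cost among all populations with mean $x$.

The minimizer is unique. Otherwise the average of two minimizers would have an affinely dependent support, and that support would carry a nonzero rational affine dependence $\lambda$. Since $\sum\lambda_gh(g)\ne0$, a small step in the direction $\lambda$ or $-\lambda$ would lower the cost.

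Any population $\nu$ supported within $\operatorname{supp}\nu_x$ is the minimizer for its own mean. For if $\rho$ were cheaper with the same mean, then $\nu_x+\eta(\rho-\nu)$ would be cheaper than $\nu_x$ for small $\eta>0$. The populations (8) therefore form a hereditary model $\mathcal M_h$ with exactly one member for each $P$ in the cube. By Theorem 2(b), it is universal.

Now let $\pi$ satisfy the conditions in (a), and let $H$ be its set of nonconstant types. If $H$ is empty, $\pi$ is in every $\mathcal M_h$. Otherwise $H\subseteq F_{z^+z^-}$. Let $\nu$ be $\pi$ conditioned on $H$. Since $H$ is affinely independent, there is a constant $L>0$ such that every population $\rho$ with the same mean as $\nu$ satisfies

$$\sum_{g\in H}|\rho_g-\nu_g|\le L\sum_{g\notin H}\rho_g .$$

Choose $h$ with $|h|<1/L$ on $H$ and $h>1$ elsewhere. Then $\nu$ minimizes cost, and $\pi\in\mathcal M_h$.

*Part (b).* For $K\le3$, (4) implies monotonicity. A universal model is thus contained in the monotone model, and the two are equal because each has exactly one population for every $P$.

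For $K=4$, the faces $F_{zw}$ are twelve squares. By (8), a universal model is determined by its triangulations of these squares, that is, by a choice of diagonal in each. Two of the squares share at most an edge, on which each point has only one representation. So every choice of diagonals defines a universal model through (8), and there are $2^{12}$ in all.

For $K\ge4$, set $x(1)=1$ and $x(2)=0$, leave $x(3)$ and $x(4)$ free, and fix each remaining coordinate at zero or one. This gives $2^{K-4}$ disjoint squares. In each, $\mathcal M_h$ represents the center by the diagonal of lower cost. These diagonals can be prescribed independently through the choice of $h$.

*Part (c).* Monotonicity is universal, anonymous, and pairwise. Let $\mathcal M$ have these three properties, and suppose it admits a pair $\{g,g'\}$ with $g(z)=g'(w)=1$ and $g(w)=g'(z)=0$. The mean of $(\delta_g+\delta_{g'})/2$ is unchanged when $z$ and $w$ are exchanged. By anonymity and uniqueness, so is the population. Hence

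$$g=u+e_z,\qquad g'=u+e_w$$

for a type $u$ with $u(z)=u(w)=0$.

Let $u$ have $n\ge2$ zero coordinates. By anonymity, any two of the $n$ types $u+e_v$ with $u(v)=0$ form an admissible pair. Since $\mathcal M$ is pairwise, it contains the uniform distribution on these types, whose mean is

$$\frac1n\mathbf 1+\frac{n-1}n\,u .$$

The range includes the vertex $u$, so $\delta_u\in\mathcal M$. By heredity, $\mathcal M$ also contains the population with weight $1/n$ on $\mathbf 1$ and the remaining weight on $u$. These are distinct populations with the same mean, contrary to Theorem 2(b). So $\mathcal M$ is contained in the monotone model, and as in part (b) it equals that model. *Q.E.D.*

**Proof of Theorem 4:** If $P\in\sigma$, uniqueness implies that the population is supported on the vertices of $\sigma$. Thus $a^\sigma\cdot T=1\{D(z)\ne D(w)\}$ almost surely, and $a^\sigma\cdot P=s_{z,w}$. Since $a^\sigma\cdot\mathbf 1=0$, Condition 1 gives

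$$a^\sigma\cdot m=E\big[(Y(1)-Y(0))\,a^\sigma\cdot T\big]=s_{z,w}\,\alpha_{z,w}.$$

The variable $a^\sigma(Z)/q(Z)$ has mean zero, and (5) follows.

Cells that do not contain $P$ are at a positive distance from it. So with probability tending to one, $\hat\sigma$ is one of the finitely many cells that contain $P$. For each of these,

$$\frac{a^\sigma\cdot\hat m}{a^\sigma\cdot\hat P}-\alpha_{z,w}=\frac{a^\sigma\cdot\big[(\hat m-m)-\alpha_{z,w}(\hat P-P)\big]}{a^\sigma\cdot\hat P}.$$

The denominator converges in probability to $s_{z,w}$. After multiplication by $\sqrt N$, the vector in brackets converges to a vector of independent centered normal variables with variances $\operatorname{Var}(Y-\alpha_{z,w}D\mid Z=v)/q(v)$. Both assertions about $\hat\alpha_{z,w}$ follow. *Q.E.D.*
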